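# A Square-Root Law for Cluster Stability under Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consumers are assigned to k-means clusters from differentially private reports. We ask what fraction can be kept in the correct cluster when nothing is known about the data except that the public centers minimize the k-means objective. Consider $K\ge2$ centers in $\mathbb R^T$, $T\ge 2$, at mutual distance at least $2r$. Let $\Delta$ be the sensitivity and put $\xi=(K-1)\Delta/(r(e^\epsilon-1))$. Suppose that $K\le T+1$, that $\max\{\Delta,\Delta/\epsilon\}\le r/(60\ln K)$, and that $\epsilon\le1$ or $\Delta\le r/K$. We prove that the best stability $S^*$ that $\epsilon$-differentially private mechanisms can guarantee satisfies $1-S^*\asymp\min\{1,\xi\}$ and $S^*\asymp\min\{1,\xi^{-1/2}\}$, with absolute constants. For $\epsilon\le1$, and without the other conditions, the optimal loss has order $\min\{1,\min(K-1,T)\Delta/(\epsilon r)\}$, and Laplace noise attains this order.**

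***Index Terms*—Differential Privacy, Clustering, Cluster Stability, Minimax Bounds.**

## I. Introduction

A system operator who sorts consumers into behavior types usually does so by clustering their load profiles. If the profiles are randomized for privacy, some consumers receive the wrong type. Wang, Luo and Wu [1] call the probability of keeping one's type the *cluster stability*. For Laplace noise of scale $\lambda$ in $T$ dimensions, they give a lower bound of the form $C_0\lambda^{-T+1}e^{-C/\lambda}$, which vanishes as $\lambda\to0$. Their measured curve behaves differently: it stays near 1 up to a breaking point and then decays.

Their bound concerns one consumer, who may sit next to a cluster boundary. Their measurement averages over the population from which the centers were computed. This suggests a question: **how much stability follows from the mere fact that the centers are optimal for that population?**

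We answer it, up to absolute constants and over all mechanisms, for $K\le T+1$ centers at mutual distance at least $2r$. Take $\epsilon\le1$ and $\lambda=\Delta/\epsilon\le r/(60\ln K)$. The worst-case breaking point is at $\lambda\asymp r/K$. Below it, the loss of stability has order $K\lambda/r$. Above it, the stability has order $\sqrt{r/(K\lambda)}$, so the exponent of the tail is $1/2$ in every dimension. For $\epsilon>1$ and small $\Delta$, the optimal loss has order $K\Delta e^{-\epsilon}/r$, which Laplace noise does not achieve.

### A. Related Works

Two bodies of work are relevant. The first studies the mass near the boundaries of optimal clusters. The boundaries themselves carry no mass [3], and margin conditions are assumed in [4], [5] to obtain fast rates and stability of the minimizer.

The second studies differential privacy (DP) [2]. Work on private clustering, such as [7], [8], computes centers privately and measures their cost. We take the centers as given and measure the labels. Our mechanism modifies the inverse sensitivity mechanism analyzed by Asi and Duchi [10], an instance of the exponential mechanism [9]. It also uses the idea of serving only well-behaved inputs, as in private extension theorems [11]. Our converse combines a packing argument in the style of [12] with an optimality certificate of the facility-location type [13], [14].

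The closest earlier result is due to Levrard [6, Proposition 4 and Corollary 1]. He shows that optimality limits the mass within distance $t$ of the boundaries to $O(Kt/r)$. His inequalities imply that a consumer is, on average, within $t$ of $O(Kt/r)$ other clusters. From this one can deduce a loss of $O(K\lambda/r)$ for Laplace noise, and stability $\Omega(1/(1+K\lambda/r))$ for the mechanism of [10].

We show that the same quantity $O(Kt/r)$ bounds a count of *pairs* of nearby clusters. This improves the exponent of the tail from $1$ to $1/2$, and we construct populations showing that $1/2$ is optimal. We also replace $K$ by $\min\{K-1,T\}$ in the linear bound and prove that this order is sharp.

Section II gives two geometric lemmas. Section III states the main results, Section IV discusses their use, and Section V concludes. All proofs are in the Appendix.

## II. Optimal Clustering and Near Ties

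### A. Overview of the Model

Throughout, $K,T\ge2$ and $|\cdot|$ is the Euclidean norm. We write $\asymp$ for equality up to absolute constant factors, and set
$$d=\min\{K-1,T\},\qquad n=\min\{K,T\}.$$

A *population* is a finite multiset of profiles in $\mathbb R^T$, and $X$ denotes a uniformly chosen member. Centers $c_1,\dots,c_K$ are *optimal* if they minimize
$$\mathrm{SSE}=\mathbb E\min_j|X-c_j|^2 .$$
An *instance* is a population with optimal centers such that $\rho_{ij}=|c_i-c_j|\ge2r$ for all $i\ne j$. Thus $r$ is a lower bound on the cluster radii of [1].

Let $\ell(x)$ be the index of the center nearest to $x$, with ties going to the smallest index. Moving one center cannot lower the SSE, so the centroid condition holds:
$$\mathbb E\big[(X-c_j)\mathbf 1\{\ell(X)=j\}\big]=0\quad\text{for all }j.\tag{1}$$

### B. Optimality versus Near Ties

The labels within distance $t$ of $x$ form the set $J_t(x)=\{\ell(y):|y-x|\le t\}$. We count pairs of them:
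$$B_t(x)=\#\{(i,j)\in J_t(x)^2:\ i\ne\ell(x),\ \rho_{ij}\ge\rho_{i\ell(x)}\}.$$
Every pair $(i,\ell(x))$ with $i\in J_t(x)\setminus\{\ell(x)\}$ is counted, and no pair $(i,i)$ is. Hence
$$\#J_t(x)-1\le B_t(x)\le(\#J_t(x)-1)^2.\tag{2}$$

**Lemma 1.** (a) In every instance, $\mathbb E B_t(X)\le 8(K-1)t/r$ for $0<t\le r/12$.

(b) If $m$ points with distinct labels lie in a ball of radius $t$, then one of them, say $y$, has $B_{2t}(y)\ge m(m-1)/2$.

The next lemma shows that optimal clusterings can contain as many near ties as this quadratic count suggests. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Fix $2\le M\le n$ and $0<\delta\le1/4$. Choose $(\sigma,I)$ uniformly among the pairs in which $\sigma\in\{-1,0,1\}^n$ has exactly $M$ nonzero entries and $\sigma_I=1$. Put
$$U=(1-\delta)\sigma+\delta e_I,\qquad \kappa=\frac{M(M-1)}{n-1}.$$
The basis vector nearest to $U$ is $e_I$, but every $e_j$ with $\sigma_j=1$ is almost as near.

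**Lemma 2.** Let $h\ge0$ be an integer with $h+\frac12\ge20\kappa/\delta$. Let $X=U$ with probability $1/(1+h)$, and let $X$ be a uniformly chosen basis vector otherwise. Then $e_1,\dots,e_n$ is a globally optimal set of $n$ centers for $X$.

## III. Main Results

### A. Revisit $\epsilon$-Differential Privacy

A mechanism, together with the operator's rule for interpreting its output, gives label $j$ to profile $x\in\mathbb R^T$ with some probability $p(j\mid x)$.

**Definition 1.** The mechanism is $\epsilon$-DP with sensitivity $\Delta$ if $p(j\mid x)\le e^\epsilon p(j\mid x')$ for all $j$ whenever $\|x-x'\|_1\le\Delta$. Its *stability* is $S=\mathbb E\,p(\ell(X)\mid X)$. The best guaranteed stability is
$$S^*=\inf_{\text{instances}}\ \sup_{\epsilon\text{-DP mechanisms}}S .$$

**Remark:** The supremum lets the mechanism depend on the whole instance, which strengthens our converse. The mechanisms we use depend on the instance only through its centers.

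Put $\lambda=\Delta/\epsilon$. The *Laplace mechanism* outputs $\ell(x+N)$, where $N$ has density $(2\lambda)^{-T}e^{-\|s\|_1/\lambda}$. It is $\epsilon$-DP [2]. We do not normalize $x+N$ as is done in the appendix of [1]. For centers of equal norm, normalization would not change the label.

### B. Two Mechanisms

**Theorem 1.** In every instance, the Laplace mechanism has
$$S\ge1-\sqrt\pi\,d\lambda/r .$$

The second mechanism gives up on profiles that have too many near ties. Its parameters are an integer $g\ge1$ and reals $\eta,b>0$. Put $\tau=g\Delta$ and $k_0=\lfloor r/(24\tau)\rfloor$.

Call $y\in\mathbb R^T$ *crowded* if $B_{2k\tau}(y)>4^kb^2$ for some integer $1\le k\le k_0$. Let $H_0$ be the set of crowded points. For $1\le j\le K$, let $H_j$ be the set of uncrowded points with label $j$. Define
$$D_j(x)=\min_{y\in H_j}\Big\lceil\frac{|x-y|}{\Delta}\Big\rceil,\qquad W_j(x)=e^{-\eta D_j(x)},\qquad Z(x)=\sum_{j=0}^KW_j(x),$$
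with $W_j=0$ if $H_j$ is empty. The *pruned mechanism* draws $j$ with probability $W_j(x)/Z(x)$. It reports $j$ if $j\ge1$, and label 1 if $j=0$.

**Theorem 2.** Suppose $\lambda\le r/(60\ln K)$. In each case below, the parameters can be chosen so that the pruned mechanism is $\epsilon$-DP and the bound holds in every instance.

(a) If $\epsilon\le1$, then $S\ge\big(18+100\sqrt{(K-1)\lambda/r}\big)^{-1}$.

(b) If $\epsilon\ge5$, then $S\ge1-1500\,(K-1)\Delta e^{-\epsilon}/r$.

### C. Cluster Stability Characterization

The following converse applies to all mechanisms.

**Theorem 3.** Suppose $\lceil1/\epsilon\rceil\Delta\le r/2$, and put $\Lambda=(n-1)\lceil1/\epsilon\rceil\Delta/r$. Then
$$1-S^*\ge\frac{e^{-\epsilon}\min\{1,\Lambda\}}{1000}\qquad\text{and}\qquad S^*\le\frac{90\,e^\epsilon}{\sqrt\Lambda}.$$

The bounds match under the next assumption.

**Assumption 1.** $K\le T+1$; $\max\{\Delta,\lambda\}\le r/(60\ln K)$; and $\epsilon\le1$ or $\Delta\le r/K$.

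**Remark:** Some limit on the noise is necessary for a power law, since random guessing always has stability $1/K$.

**Theorem 4.** (a) Let $\xi=\dfrac{(K-1)\Delta}{r(e^\epsilon-1)}$. If Assumption 1 holds, then
$$1-S^*\asymp\min\{1,\xi\}\qquad\text{and}\qquad S^*\asymp\min\{1,\xi^{-1/2}\}.$$

(b) If $\epsilon\le1$, then $1-S^*\asymp\min\{1,d\lambda/r\}$ for all $K,T\ge2$ and all $\Delta,r>0$.

**Remark:** Laplace noise of scale $\lambda$ is also 1-DP with sensitivity $\lambda$. By (b) and Theorem 1, its worst-case loss has order $\min\{1,d\lambda/r\}$ for every $\epsilon$. Under Assumption 1 with $\epsilon>1$, this exceeds the optimal loss by a factor of order $e^\epsilon/\epsilon$.

## IV. Practical Discussion

For the operator, Theorem 1 gives a guarantee that needs no simulation. With $K=15$ and $T=48$, as in [1], the expected fraction of consumers who change cluster is at most $25\lambda/r$.

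Global optimality is more than the guarantees need. The proof of Theorem 1 uses only (1) and the fact that translating all centers together does not lower the SSE. The proof of Theorem 2 uses only the fact that moving a single center does not lower it.

For the consumer, the guarantee is an average, so an individual near a boundary can fare much worse. The centers are treated as public, and any privacy cost of computing them is separate.

The constants are not optimized. Under Assumption 1, $\xi$ is at most of order $K/\ln K$, so the square-root regime matters only for large $K$. We make no claim about the running time of the pruned mechanism.

## V. Conclusion

Under Assumption 1, optimality of the centers determines the best guaranteed stability up to absolute constants: a linear loss before the breaking point, and a square-root decay after it.

Three cases remain open. We have not determined the tail when $K$ is much larger than $T$, or the optimum when $\epsilon$ and $K\Delta/r$ are both large. We also do not know whether the Laplace mechanism attains the square-root tail.

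## Appendix

### A. Proof for Lemma 1

The function $x\mapsto|x-c_i|^2-|x-c_l|^2$ is affine, has a gradient of norm $2\rho_{il}$, and is nonpositive at points with label $i$. Hence
$$i\in J_t(x)\ \Longrightarrow\ |x-c_i|^2-|x-c_l|^2\le2t\rho_{il}\quad\text{for all }l.\tag{3}$$

(a) Fix $i\ne j$, and put $\rho=\rho_{ij}$ and $u=(c_j-c_i)/\rho$. Let $A$ be the set of $x$ for which $(i,j)$ is counted in $B_t(x)$. For $x\in A$, applying (3) to $i$ and to $j$ gives
$$|x-c_i|^2-|x-c_{\ell(x)}|^2\le2t\rho,\qquad\langle x-c_i,u\rangle\ge\rho/2-t.$$

Move $c_i$ to $c_i'=c_i+4tu$. Assign cluster $i$ and the set $A$, which are disjoint, to $c_i'$, and keep all other assignments. By (1), the cost of cluster $i$ rises by $16t^2\Pr(\ell(X)=i)$. For $x\in A$, since $\rho\ge2r$ and $t\le r/12$,
$$|x-c_i'|^2-|x-c_{\ell(x)}|^2\le2t\rho-8t(\rho/2-t)+16t^2=24t^2-2t\rho\le-2tr.$$
The total cost cannot fall, so $\Pr(X\in A)\le(8t/r)\Pr(\ell(X)=i)$. Summing over $j\ne i$ and then over $i$ proves (a).

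(b) Let $J$ be the set of the $m$ labels, and let $y_l$ be the point with label $l$. Then $J\subseteq J_{2t}(y_l)$ for every $l$. For each $i\in J$, at least $m(m-1)/2$ ordered pairs $(l,j)\in(J\setminus\{i\})^2$ satisfy $\rho_{ij}\ge\rho_{il}$, counting those with $l=j$. Thus $\sum_lB_{2t}(y_l)\ge m\cdot m(m-1)/2$, which proves (b). ∎

We record a consequence, which up to the constant also follows from [6]:
$$\mathbb E[\#J_t(X)-1]\le12(K-1)t/r\quad\text{for all }t>0.\tag{4}$$
For $t\le r/12$ it follows from (a) and (2). For larger $t$ it is trivial.

### B. Proof for Lemma 2

Put $a=1-\delta\ge3/4$. Let $\nu$ be $n(1+h)$ times the law of $X$. It consists of $n$ times the law of $U$, together with mass $h$ at each $e_i$.

Set $\alpha(x)=(M-1)a^2+\delta$ on the values of $U$, and $\alpha(e_i)=\delta/2$. Define
$$\Phi(z)=\int\big(\alpha(x)-|x-z|^2\big)_+\,d\nu(x),\qquad\Phi_0=\delta+h\delta/2.$$
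For any centers $z_j$, we have $\min_j|x-z_j|^2\ge\alpha(x)-\sum_j(\alpha(x)-|x-z_j|^2)_+$. Therefore
$$\int\min_j|x-z_j|^2d\nu\ge\int\alpha\,d\nu-\sum_j\Phi(z_j).\tag{5}$$
The centers $e_1,\dots,e_n$ have cost $n(M-1)a^2=\int\alpha\,d\nu-n\Phi_0$. So it suffices to show that $\Phi(z)\le\Phi_0$ for every $z$.

By symmetry, assume $|z_1|=\max_j|z_j|$, where subscripts now denote coordinates. Write $z=z_1e_1+w$ with $w_1=0$, and put
$$\omega=|w|^2,\qquad y=|z-e_1|^2\ge\omega,\qquad\mu=\min\{y,\delta/2\},\qquad Y=\langle U,w\rangle.$$
For $j\ne1$ we have $|z-e_j|^2\ge z_j^2+(1-z_j)^2\ge1/2$. So the atoms $e_i$ contribute exactly $h(\delta/2-\mu)$ to $\Phi(z)$. The remainder is $n\mathbb EF_+$, where
$$F=\alpha(U)-|U-z|^2=2U_1z_1+2Y-|z|^2-a.$$

Let $A$ be the support of $\sigma$. Given $I$ and $A$, the signs $\sigma_j$ with $j\in A\setminus\{I\}$ are independent and uniform. Also $|U_j|\le1$, and $\Pr(j,l\in A)=\kappa/n$ for $j\ne l$. Hence
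$$n\mathbb E[Y^2;\,1\in A]\le\kappa\omega.\tag{6}$$
We use the inequality $(2Y-s)_+\le Y^2/s$ for $s>0$. If $Y$ is symmetric, it gives $\mathbb E(2Y-s)_+\le\mathbb EY^2/(2s)$. Split $n\mathbb EF_+$ into three parts.

*Case 1: $I=1$.* This event has probability $1/n$. On it, $F=\delta-y+2Y$. Conditionally on it, $Y$ is symmetric and has second moment at most $\kappa y$, by (6).

If $y\le\delta/2$, write $F_+=F+(-2Y-(\delta-y))_+$. The contribution is then at most $\delta-y+\kappa y/\delta$.

If $y>\delta/2$, then $F_+\le3\delta/4+(2Y-y/2)_+$. The contribution is then at most $3\delta/4+\kappa$.

Both bounds are at most $\delta-\mu/2+2\kappa\mu/\delta$.

*Case 2: $1\in A$ and $I\ne1$.* Here $2U_1z_1-z_1^2\le a^2$, so $F\le2Y-(a\delta+\omega)$. By (6), the contribution is at most
$$\frac{\kappa\omega}{a\delta+\omega}\le\kappa\min\{1,2y/\delta\}=\frac{2\kappa\mu}{\delta}.$$

*Case 3: $1\notin A$.* Here $F=2Y-q$ with $q=a+|z|^2$. We may assume $z\neq0$, since otherwise $F<0$. From $(2Y-q)^2\ge0$ and $q^2\ge4a|z|^2$,
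$$F\le\frac{4Y^2-q^2}{2q}\le\frac2q\big(Y^2-a|z|^2\big).$$
With sums over ordered pairs, define
$$Q_1=\sum_{j\in A}w_j^2,\qquad Q_2=\sum_{j,l\in A,\ j\ne l}w_j^2w_l^2,\qquad R=\sum_{j\ne l}U_jU_lw_jw_l.$$
Then $Y^2\le Q_1+R$.

Each $w_j^2$ is at most $|z|^2/2$, so $Q_1^2\le Q_1|z|^2/2+Q_2$. Dividing by $Q_1$ when $Q_1>|z|^2/2$, we see that in all cases $Q_1\le|z|^2/2+2Q_2/|z|^2$. Also $R\le|z|^2/4+R^2/|z|^2$. Since $a\ge3/4$, it follows that
$$F_+\le\frac{2(R^2+2Q_2)}{q|z|^2}.$$
The products $U_jU_l$ for distinct unordered pairs are orthogonal, so $\mathbb ER^2\le2\mathbb EQ_2$. Moreover $n\mathbb EQ_2\le\kappa\omega^2$. The contribution is therefore at most
$$\frac{8\kappa\omega^2}{q|z|^2}\le\frac{8\kappa\omega}{a+\omega}\le\frac{16\kappa\mu}{\delta}.$$

Adding the atoms and the three cases gives
$$\Phi(z)\le\Phi_0-\mu\big(h+\tfrac12-20\kappa/\delta\big)\le\Phi_0.\qquad∎$$

### C. Proof for Theorem 1

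Define
$$\psi_x(v)=\max_j\big(|x+v-c_{\ell(x)}|^2-|x+v-c_j|^2\big)\ge0.$$
The $j$th term is affine in $v$, with gradient $2(c_j-c_{\ell(x)})$. So $\psi_x(v)=\psi_x(\Pi v)$, where $\Pi$ is the orthogonal projection onto the span of the differences of centers. The rank of $\Pi$ is at most $d$.

By (1), $\mathbb E|X+v-c_{\ell(X)}|^2=\mathrm{SSE}+|v|^2$. By optimality, $\mathbb E\min_j|X+v-c_j|^2\ge\mathrm{SSE}$. Applying both facts to $\Pi v$ gives
$$\mathbb E\psi_X(v)\le|\Pi v|^2\quad\text{for every }v.\tag{7}$$

Let $G$ be an independent standard Gaussian vector, and put $s=\sqrt2\lambda$. If $\ell(x+N)=j\ne\ell(x)$, the $j$th term is nonnegative at $v=N$. Thus
$$\psi_x(N+sG)\ge2s\langle G,c_j-c_{\ell(x)}\rangle_+,$$
and the mean of the right side over $G$ is at least $4sr/\sqrt{2\pi}$. Each coordinate of $N$ has variance $2\lambda^2$, so (7) gives
$$(1-S)\frac{4sr}{\sqrt{2\pi}}\le\mathbb E|\Pi(N+sG)|^2\le4d\lambda^2.$$
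This is the claim. ∎

### D. Proof for Theorem 2

If $\|x-x'\|_1\le\Delta$, then $|x-x'|\le\Delta$, so each finite $D_j$ changes by at most 1. Hence each $W_j$, and also $Z$, changes by a factor of at most $e^\eta$. The sets $H_0,\dots,H_K$ partition $\mathbb R^T$, so exactly one $D_j(x)$ is zero and $Z\ge1$.

For $1\le k\le k_0$, let $m_k$ be the number of labels $j\ge1$ with $D_j(x)\le kg$. There are $m_k$ uncrowded points with distinct labels within distance $k\tau$ of $x$. Lemma 1(b) gives $m_k(m_k-1)/2\le4^kb^2$. Therefore, for every $x$,
$$m_k\le1+2^{k+1}b.\tag{8}$$
Put $L=(K-1)\tau/r$.

(a) Take $\eta=\epsilon/2$, $g=\lceil4/\epsilon\rceil$ and $b=4\sqrt L$. The mechanism is $\epsilon$-DP, and we have $\eta g\ge2$ and $\tau\le5\lambda$.

A label first counted in $m_k$ has weight at most $e^{-2(k-1)}$. A label that is never counted has weight at most
$$e^{-2k_0}\le e^2e^{-r/(60\lambda)}\le e^2/K.$$
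By (8),
$$Z(x)\le1+\sum_{k\ge1}(1+2^{k+1}b)e^{-2(k-1)}+e^2\le10+6b.$$

Since $2k\tau\le r/12$ for $k\le k_0$, Lemma 1(a) and Markov's inequality give
$$\Pr(X\in H_0)\le\sum_{k\ge1}\frac{16kL}{4^kb^2}=\frac49.$$
An uncrowded $x$ receives its own label with probability at least $1/Z(x)$. Thus $S\ge\frac59(10+24\sqrt L)^{-1}$. The bound $L\le5(K-1)\lambda/r$ completes the proof of (a).

(b) Take $\eta=\epsilon-3$, $g=1$ and $b=e^\eta$. Then $\eta\ge2$ and $\eta\ge2\epsilon/5$.

A label with $D_j(x)>k_0$ has weight at most $e^{-\eta r/(24\Delta)}\le e^{-r/(60\lambda)}\le1/K$. These labels together, the index $0$, and the label with $D_j(x)=0$ (if there is one) each contribute at most 1 to $Z(x)$. By (8),
$$1\le Z(x)\le3+\sum_{k\ge1}(1+2^{k+1}e^\eta)e^{-\eta k}<9.$$
So output probabilities at neighboring profiles differ by a factor of at most $9e^\eta<e^\epsilon$.

Since $Z\ge1$, the error probability at $x$ is at most $W_0(x)+\sum_{j\ge1,\,j\ne\ell(x)}W_j(x)$. For $j$ in this sum, $D_j(x)=k$ implies $k\ge1$ and $j\in J_{k\Delta}(x)$. By (4), the expectation of the sum is at most
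$$12L\sum_{k\ge1}ke^{-\eta k}\le16.1\,Le^{-\eta}.$$

Now suppose $D_0(x)=s$. Then some crowded $y$ lies within $s\Delta$ of $x$. By (2), $\#J_{2k\Delta}(y)-1>2^kb$ for some $k\ge1$, and hence $\#J_{(2k+s)\Delta}(x)-1>2^kb$. By (4) and Markov's inequality,
$$\Pr(D_0(X)=s)\le\sum_{k\ge1}\frac{12L(2k+s)}{2^kb}=12L(4+s)e^{-\eta}.$$
Multiplying by $e^{-\eta s}$ and summing over $s\ge0$ gives $\mathbb EW_0(X)\le57.8\,Le^{-\eta}$. In total,
$$1-S\le74e^3Le^{-\epsilon}\le1500Le^{-\epsilon}.\qquad∎$$

### E. Proof for Theorem 3

We first adapt Lemma 2 to $K$ centers in $\mathbb R^T$. Embedding $\mathbb R^n$ in $\mathbb R^T$ preserves $\Phi\le\Phi_0$, because projecting $z$ onto $\mathbb R^n$ cannot decrease $\Phi(z)$.

If $K>n$, add to $\nu$ a further $K-n$ atoms of small rational mass $\beta$. Give each its own center and the value $\alpha=\Phi_0/\beta$. Place them so far away that the support of each new term of $\Phi$ is disjoint from the supports of all other terms, that no label changes, and that all centers are at distance at least $\sqrt2$. Then $\Phi\le\Phi_0$ still holds, and (5) shows that the $K$ centers are optimal. As $\beta\to0$, the effect of these atoms on $S$ vanishes uniformly over mechanisms, so we ignore them.

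Scaling by $\sqrt2\,r$ now gives an instance. Put $g=\lceil1/\epsilon\rceil$ and $\delta=g\Delta/(2\sqrt2\,r)\le1/4$, so that $(n-1)\delta=\Lambda/(2\sqrt2)$.

We describe points by their unscaled coordinates. Two points at $\ell_1$-distance at most $2\delta$ are joined, after scaling, by $g$ steps of $\ell_1$-length at most $\Delta$. Their output probabilities therefore differ by a factor of at most $\theta=e^{g\epsilon}\le e^{1+\epsilon}$.

*First bound.* Take $M=2$ and $h=\lceil40/((n-1)\delta)\rceil\le1+114/\Lambda$. Lemma 2 applies.

The consumers $U$ with $\sigma=e_i+e_j$ for some $i\neq j$ form a fraction $1/(2+2h)$ of the population. They split into equally weighted pairs $x,x'$, with labels $i,j$ and at $\ell_1$-distance $2\delta$. Privacy gives $p(i\mid x)\le\theta(1-p(j\mid x'))$, and the same with the roles exchanged. Adding the two inequalities shows that the mean error on the pair is at least $1/(1+\theta)\ge e^{-\epsilon}/4$. Hence
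$$1-S^*\ge\frac{e^{-\epsilon}}{8(1+h)}\ge\frac{e^{-\epsilon}\Lambda}{16\Lambda+912}\ge\frac{e^{-\epsilon}\min\{1,\Lambda\}}{1000}.$$

*Second bound.* Let $M\ge1$ be the largest integer with $M(M-1)\le(n-1)\delta/40$. Then $M\le n$. Also $2M^2\ge M(M+1)>(n-1)\delta/40$, so $M\ge\sqrt\Lambda/16$.

We claim that $S^*\le2\theta/M$. This is trivial if $M=1$. Otherwise Lemma 2 applies with $h=0$. For every $\sigma$,
$$\sum_{i:\,\sigma_i=1}p\big(i\mid(1-\delta)\sigma+\delta e_i\big)\le\theta\sum_ip\big(i\mid(1-\delta)\sigma\big)\le\theta.$$
The number of pairs $(\sigma,i)$ is $M/2$ times the number of vectors $\sigma$, which proves the claim. Thus
$$S^*\le32e^{1+\epsilon}/\sqrt\Lambda\le90e^\epsilon/\sqrt\Lambda.\qquad∎$$

### F. Proof for Theorem 4

Since $T\ge2$, we have $d/2\le n-1\le d$. If $\epsilon\le1$, then $\lambda\le\lceil1/\epsilon\rceil\Delta\le2\lambda$, and so $\Lambda\asymp d\lambda/r$.

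(b) The upper bound is Theorem 1. If $\lambda\le r/4$, the lower bound follows from Theorem 3. If $\lambda>r/4$, reduce $\Delta$ to $\epsilon r/4$. This can only increase $S^*$, and Theorem 3 then bounds $1-S^*$ below by a positive absolute constant.

(a) Under Assumption 1 we have $d=K-1$, and the hypothesis of Theorem 3 holds.

Suppose $\epsilon\le1$. Then $\xi\asymp(K-1)\lambda/r\asymp\Lambda$. The first relation is (b). The second follows from Theorem 2(a) and the second bound of Theorem 3.

Suppose $\epsilon>1$. Then $\Delta\le r/K$, so $\Lambda\le1$, $\xi\le1$ and $\xi\asymp e^{-\epsilon}\Lambda$. Theorem 3 bounds $1-S^*$ below by a constant multiple of $\xi$. The matching upper bound is Theorem 1 for $\epsilon\le5$, and Theorem 2(b) for $\epsilon\ge5$.

Finally, every 1-DP mechanism is $\epsilon$-DP. Since $\Delta\le r/(60\ln K)$, Theorem 2(a) applies with privacy parameter 1 and gives $S^*\ge1/118$. Hence $S^*\asymp1=\min\{1,\xi^{-1/2}\}$. ∎
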